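# THE OPTIMAL WORST-CASE RATE OF THE STEREOLOGICAL (HIT-AND-RUN) ALGORITHM OVER BOUNDED DOMAINS OF ARBITRARY SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $D_0$ be a bounded open subset of $\mathbb R^d$, and suppose that every ball of radius $R$ centred in $D_0$ contains at least three quarters of its volume. We prove that hit-and-run mixes from every starting point within $C\omega_dR^d/|D_0|$ iterations, where $\omega_d$ is the volume of the unit ball and $C$ is an absolute, though very large, constant. With $R$ equal to the diameter, this removes a factor $d$ from the classical bound. Narrow spherical sectors show that the new bound is optimal up to the value of $C$.

Keywords: hit-and-run, Markov chain, mixing time, entropy.

## INTRODUCTION

Conditional simulation calls for uniform points in high dimensional domains about whose shape little is known. Such points can be approached by moving repeatedly to a uniform point of a random linear section. Our purpose is to find the number of moves that suffices for all bounded shapes and all starting points, with the correct dependence on the dimension.

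The method goes back to Turčin (1971), and its isotropic version is known as hit-and-run. Smith (1984) and Lantuéjoul (1996) bounded its transition density from below. For a domain $D_0$ of diameter $\Delta$, this gives a mixing time of order at most $d\,\omega_d\Delta^d/|D_0|$. Kaufman and Smith (1998) optimized a bound of the same kind over the law of the directions.

Polynomial bounds are available for well-rounded convex bodies (Lovász and Vempala, 2006; Chen and Eldan, 2026; Zhang, 2026; Kook and Vempala, 2026). They depend on the initial distribution and are not uniform in the starting point. Without convexity, the comparison theorem of Rudolf and Ullrich (2018) gives a spectral gap of order at least $|D_0|/(\omega_d\Delta^d)$. But a gap alone does not control the worst start, and the direct passage from one to the other, given in (6) below, costs a factor $d\log d$. We show that no dimensional factor need be lost.

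We first recall the algorithm, then state the rate and show that it is attained. The next section reduces the proof to a geometric lemma on screens, which is proved afterwards. The last section discusses limitations and an extension to densities.

## THE ALGORITHM

Let $d\ge2$, let $D_0\subset\mathbb R^d$ be non-empty, open and bounded, and let $p$ be its uniform distribution. Starting from any $X_0\in D_0$, the point $X_{n+1}$ is obtained as follows:

i) draw an isotropic line $L$ through $X_n$;

ii) draw $X_{n+1}$ uniformly on $L\cap D_0$.

Let $P$ be the transition kernel. Convergence is measured by

$$h_n=\sup_{x\in D_0}\ \sup_{D\text{ Borel}}|P^n(x,D)-p(D)|,\qquad t_{\rm mix}=\min\{n:h_n\le1/4\}.$$

Write $B(x,R)$ for the closed ball. Choose $R$, and define $a$, so that

$$p(B(x,R))\ge\frac34\quad\text{for all }x\in D_0,\qquad a=\frac{|D_0|}{\omega_dR^d}.\tag{1}$$

The choice $R=\Delta$ is always allowed. In every case $a\le4/3$. Also $\Delta\le2R$, because any two of these balls meet.

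Let $L_{xy}$ be the line through $x$ and $y$, and $l(x,y)$ the length of $L_{xy}\cap D_0$. Polar coordinates show that $P(x,dy)=k(x,y)\,p(dy)$, with the symmetric density

$$k(x,y)=\frac{2|D_0|}{d\,\omega_d\,l(x,y)\,|x-y|^{d-1}}.\tag{2}$$

Let $\sigma_x$ be the law of the isotropic line through $x$. For any non-negative function $\phi$ of lines,

$$a\int_{B(x,R)}\phi(L_{xy})\,p(dy)\le\int\phi(L)\,\sigma_x(dL),\tag{3}$$

since on $B(x,R)$ the measure $a\,p$ is dominated by the uniform distribution of that ball.

## RATE OF CONVERGENCE

Lantuéjoul (1996) proved that $h_n\le(1-\delta)^n$, where

$$\delta=\inf k\ \ge\ \frac{2|D_0|}{d\,\omega_d\Delta^d}.\tag{4}$$

Equality holds in (4) for convex domains.

**Theorem.** *There is an absolute constant $c>0$ such that, for every $d\ge2$, every non-empty bounded open $D_0\subset\mathbb R^d$, every $R$ satisfying (1) and every $n\ge1$,*

$$h_n\le2e^{-can}.\tag{5}$$

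*In particular $t_{\rm mix}\le C\omega_dR^d/|D_0|$ with $C$ absolute. Under the same assumptions, we also have the explicit bound*

$$h_n\le d^{d/2}(1-a/8)^n.\tag{6}$$

Optimality follows from the familiar fact that the chain lingers in corners. Let $D_0$ be convex, and let $o$ be a boundary point such that every ray from $o$ meeting $D_0$ does so along a length at least $\rho$. An isotropic line through $o$ then meets $\overline{D_0}\setminus\{o\}$ with probability $\Omega\le2|D_0|/(\omega_d\rho^d)$. Draw the first $n$ directions in advance. With probability $(1-\Omega)^n$, none of them is the direction of such a line. On that event, compactness gives $X_n\to o$ as $X_0\to o$. Hence

$$h_n\ge(1-\Omega)^n,\qquad t_{\rm mix}\ge\frac38\,\frac{\omega_d\rho^d}{|D_0|}.\tag{7}$$

*Sectors.* A spherical sector of radius $\Delta$ and half-angle at most $\pi/6$ has diameter $\Delta$. Taking $R=\rho=\Delta$ gives $3/(8a)\le t_{\rm mix}\le C/a$. So for every volume up to that of the sector of half-angle $\pi/6$, the largest mixing time at given volume and diameter is $\omega_d\Delta^d/|D_0|$, up to absolute constants.

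*Subsets of a ball.* Let $W(v)$ be the supremum of $t_{\rm mix}$ over the open subsets of the unit ball with volume $v\omega_d$, where $0<v<1$. Smith's bound on $W(v)$ is of order $d2^d/v$. Fix $o$ on the sphere, and let $K_\varphi$ be the part of the ball seen from $o$ within an angle $\varphi$ of the diameter. Define $\varphi(v)$ and $\Psi(v)$ by

$$v=\frac{|K_{\varphi(v)}|}{\omega_d}=\frac{\int_0^{\varphi(v)}(2\cos u)^d\sin^{d-2}u\,du}{\int_0^\pi\sin^{d-2}u\,du},\qquad\Psi(v)=\frac{(2\cos\varphi(v))^d}{v}.$$

Then

$$\tfrac38\Psi(v)\le W(v)\le C\,\Psi(v/4).\tag{8}$$

The lower bound is (7) for $K_{\varphi(v)}$. For the upper bound, take $R=2\cos\varphi(v/4)$. Over $x$ in the closed unit ball, the volume of that ball outside $B(x,R)$ is greatest at $x=o$. There this part lies in $K_{\varphi(v/4)}$, so (1) holds.

Now fix $\theta<1$ and suppose $v\le\theta^d$. The integrand above equals $4\cos^2u\,\sin^{d-2}2u$, so $\varphi(v)\le\pi/4-\eta$ for some $\eta=\eta(\theta)>0$ and all large $d$. On that range its logarithmic derivative is at least $\eta d$. Thus $\varphi(v)-\varphi(v/4)\le\log4/(\eta d)$, and $\Psi(v/4)\le C_\theta\Psi(v)$. The last inequality also holds in the finitely many remaining dimensions, where $\cos\varphi(v)$ is bounded below. Hence, for $v\le\theta^d$, $W(v)$ equals $\Psi(v)$ up to constants depending only on $\theta$.

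*The pyramid.* Lantuéjoul's test domain is $\{x_i>0,\ \sum x_i<1\}$, of volume $1/d!$. A uniform point $Y$ satisfies $\mathbb E|Y|^2\le2/d$, and $|x-Y|^2\le1+|Y|^2$ for every $x$ in the pyramid. So (1) holds with $R^2=1+8/d$, for which $R^d\le e^4$. At the vertex $(1,0,\dots,0)$, (7) applies with $\rho=1$. The worst-start mixing time is therefore $d!\,\omega_d$, up to absolute constants. The bound obtained from (4) is larger by a factor of order $d\,2^{d/2}$.

## PROOF OF THE RATE

Rescale so that $R=1$. Then $\Delta\le2$, and (2) gives

$$k(x,y)\ge\frac ad\,|x-y|^{1-d}.\tag{9}$$

Call a line *short* if its section has length at most $8/d$, and *long* otherwise. Again by (2),

$$\begin{aligned}k(x,y)&\ge a/4&&\text{if $L_{xy}$ is short and }|x-y|\le1,\\ k(x,y)&\le a\,d^{d-1}/4&&\text{if $L_{xy}$ is long and }|x-y|>1/d.\end{aligned}\tag{10}$$

The mean of a function $f$ over $L\cap D_0$ is written $\bar f(L)$.

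**The spectral gap and the explicit bound.** The gap estimate is essentially the comparison with the ball walk of Rudolf and Ullrich (2018). On $L^2(p)$, the operator $P$ is an average of orthogonal projections, one for each direction. It is therefore positive semidefinite, and

$$\langle f,f-Pf\rangle=\iint(f(x)-\bar f(L))^2\,\sigma_x(dL)\,p(dx).$$

Let $f$ have mean zero. The integral of $(f(x)-f(y))^2$ under $p\otimes p$ is $2\|f\|_2^2$. By (1), pairs with $|x-y|>1$ contribute at most $\|f\|_2^2$. For the other pairs, insert $\bar f(L_{xy})$ and use (3). This gives $\|f\|_2^2\le(4/a)\langle f,f-Pf\rangle$, so

$$\|P^nf\|_2\le(1-a/4)^n\|f\|_2.\tag{11}$$

At least three quarters of a long section through $x$ lies farther than $1/d$ from $x$. By (1), (3) and (10), the function $\min\{k(x,\cdot),\,ad^{d-1}/4\}$ thus has $p$-integral at least $3a/16$. Hence $P(x,\cdot)\ge(a/8)\mu_x$, where $\mu_x$ is a probability with $p$-density at most $2d^{d-1}$. Split the chain at the first use of this component and apply (11):

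$$h_n\le\Big(1-\frac a8\Big)^n+\frac{\sqrt{2d^{d-1}}}2\sum_{j=1}^n\frac a8\Big(1-\frac a8\Big)^{j-1}\Big(1-\frac a4\Big)^{n-j}.$$

The sum is at most $(1-a/8)^n$, which proves (6).

**Reduction to hitting times.** For a Borel set $F\subset D_0$, let $\tau=\min\{n\ge1:X_n\in F\}$. We shall prove, with $C_0$ absolute, that

$$p(F)\ge7/8\quad\Longrightarrow\quad\mathbb E_x\tau\le C_0/a\quad\text{for all }x\in D_0.\tag{12}$$

This implies (5) by an argument of Basu, Hermon and Peres (2017). It uses the maximal inequality $\|\sup_j|P^{2j}u|\|_2\le2\|u\|_2$, valid for any reversible Markov operator (Rota, 1962; Starr, 1966).

Take $f=1_D-p(D)$, $s=\lceil17/a\rceil$ and $f^*=\sup_{n\ge s}|P^nf|$. The maximal inequality and (11) give $\|f^*\|_2^2\le2e^{-as/2}$. So $F=\{f^*\le1/16\}$ has $p(F)\ge7/8$. With $n_0=s+\lceil16C_0/a\rceil$, the strong Markov property gives

$$|P^{n_0}f(x)|\le1/16+\mathbb P_x(\tau>n_0-s)\le1/8.$$

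The sequence $2h_n$ is non-increasing and submultiplicative, so $h_n\le2\cdot2^{-n/n_0}$. This is (5).

**Screens.** By (3), a line aimed at $F$ is drawn with probability of order at least $a$. The difficulty in (12) is that most of its section may lie in another set $T$, which screens $F$. A succession of screens could delay the chain many times. The following lemma will show that each delay requires an enormous increase of volume. Put

$$\kappa=1/2000,\qquad U_A(x)=\int_A|x-z|^{1-d}\,p(dz).$$

**Screening lemma.** *There is an absolute $d_0$ with the following property. Let $d\ge d_0$ and let $D_0$ have diameter at most $2$. Let $S,T,F$ be Borel subsets of $D_0$ with $|S|>0$, and let $(A_x)_{x\in S}$ be the sections of a Borel subset of $S\times F$. Assume that:*

*(A) each $A_x$ lies in $B(x,1)$ and in some ball of radius $7/8$, and $p(A_x)\ge\kappa$;*

*(B) for $x\in S$ and $y\in A_x$, the set $\{t\in\mathbb R:|t|\ge1/d,\ (1-t)x+ty\in T\}$ has measure at least $\kappa/d$;*

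*(C) $U_T\le d^3$ and $U_F\le d^3$ on $S$, and $\int_TU_F\,dp\le d^2$.*

*Then $|T|\ge d^{\,d/10^6}|S|$.*

**Proof of (12), given the lemma.** By (1) and (9), $P(x,F)\ge5a/(8d)$. This settles (12) when $d$ is below any absolute constant, so let $d$ be large.

*Choice of targets.* The set $F\cap B(x,1)$ has $p$-measure at least $5/8$. By (1), its triples of points with mutual distances at most $1$ have measure at least $\frac58\cdot\frac38\cdot\frac18$. Each such triangle has a median of length at most $\sqrt3/2<7/8$. By symmetry and Fubini's theorem, some ball of radius $\sqrt3/2$ meets $F\cap B(x,1)$ in measure at least $5/512$.

We may therefore define $F_x=F\cap B(x,1)\cap B(c_x,7/8)$, where $c_x$ is the first point in an enumeration of $\mathbb Q^d$ for which $p(F_x)\ge1/128$. This choice is measurable.

*The flux inequality.* Fix a start $x_0$, and let $g$ be the $p$-density of $\sum_{n\ge1}\mathbb P_{x_0}(X_n\in\cdot\,,\ \tau>n)$. Choose $g$ finite everywhere and zero on $F$. Its integral $M=\mathbb E_{x_0}\tau-1$ is finite, and $g\le k(x_0,\cdot)+Pg$ almost everywhere. Integrating over $\{g>\lambda\}$ and using the symmetry of $k$, we get

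$$\iint_{g(x)>\lambda\ge g(z)}(g(x)-g(z))\,k(x,z)\,p(dx)\,p(dz)\le1\qquad(\lambda\ge0).\tag{13}$$

The case $\lambda=0$ gives

$$\int_FPg\,dp\le1.\tag{14}$$

Suppose, for a contradiction, that $aM\ge10^{11}$. Let $u_{xy}$ be the uniform law on $L_{xy}\cap D_0$, and consider the measure on collinear triples

$$\nu(dx,dy,dz)=a\,g(x)\,1_{F_x}(y)\,p(dx)\,p(dy)\,u_{xy}(dz).$$

Its mass is at least $aM/128$. By (3), its $(x,z)$-marginal is at most $g(x)k(x,z)\,p(dx)\,p(dz)$.

*Removing the unscreened lines.* Short lines carry mass at most $4$, by (10) and (14). The triples with $\bar g(L_{xy})\ge g(x)/8$ carry mass at most

$$8a\int_Fp(dy)\int_{B(y,1)}\bar g(L_{xy})\,p(dx)\le8\int_FPg\,dp\le8.$$

For each remaining pair $(x,y)$, at most a quarter of the section lies within $1/d$ of $x$, and at most a quarter has $g(z)>g(x)/2$. Hence the set

$$\Theta=\{(x,y,z):L_{xy}\text{ is long},\ |z-x|>1/d,\ g(z)\le g(x)/2\}$$

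has $\nu(\Theta)\ge aM/256-6$.

*A bounded number of levels.* Put $N=10^7$, $K=d^{(d+1)/N}$, and $\lambda_i=K^iM/d$ for $0\le i\le N$. Thus $\lambda_N=Md^d$. Remove three families of triples from $\Theta$.

i) Those with $g(x)>\lambda_i\ge g(z)$ for some $i$. By (13), their mass is at most $2(N+1)$.

ii) Those with $g(x)\le\lambda_0$. Their mass is at most $aM/d$.

iii) Those with $g(z)>\lambda_N$. Since $p\{g>\lambda_N\}\le d^{-d}$, their mass is at most $aM/(4d)$ by (10).

The remainder $\Theta'$ has mass at least $aM/500$. On it, $g(x)$ and $g(z)$ both lie in $(\lambda_0,\lambda_N]$, and $g(z)>g(x)/K$.

*Extraction of a screen.* Put

$$q(x,y)=u_{xy}\{z:(x,y,z)\in\Theta'\},\qquad q(x)=\int_{F_x}q(x,y)\,p(dy).$$

Since $\int gq\,dp\ge M/500$, the integral of $g$ over $\{q\ge2\kappa\}$ is at least $M/1000$. The range $(\lambda_0,\lambda_N]$ is covered by $O(d\log d)$ intervals $(\mu,3\mu/2]$. For one of them,

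$$S_0=\{x:q(x)\ge2\kappa,\ \mu<g(x)\le3\mu/2\}\quad\text{has}\quad p(S_0)\ge\frac{2M}{d^2\mu}.$$

Set $T=\{z:\max(\mu/K,\lambda_0)<g(z)\le3\mu/4\}$. By (9) and (13) at level $\mu$,

$$\int_{S_0}U_{T\cup F}\,dp\le\frac{4d}{a\mu}\le\frac{d^3}2\,p(S_0).$$

So $S=\{x\in S_0:U_{T\cup F}(x)\le d^3\}$ has $p(S)\ge M/(d^2\mu)$. By (9) and (14), $\int_TU_F\,dp\le d/(a\lambda_0)\le d^2$. This verifies (C).

For $x\in S$, the set $A_x=\{y\in F_x\setminus\{x\}:q(x,y)\ge\kappa\}$ satisfies (A). It also satisfies (B). Indeed $(x,y,z)\in\Theta'$ forces $z\in T$ and $|z-x|>1/d$, the line is long, and $|x-y|\le1$.

The lemma now gives $p(T)\ge d^{\,d/10^6}p(S)$. But Markov's inequality gives $p(T)\le KM/\mu\le Kd^2p(S)$. These are incompatible for large $d$. Hence $aM<10^{11}$, and (12) follows.

## PROOF OF THE SCREENING LEMMA

Throughout, $d$ is large and the constants in $O(\cdot)$ are absolute. We write $H$ for differential entropy, $I$ for mutual information, $W_2$ for the quadratic Wasserstein distance between laws, and $\|Q\|=(\mathbb E|Q|^2)^{1/2}$. The vector $G$ is centred Gaussian with covariance $\mathrm{Id}/d$, so that $\|G\|=1$.

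Four classical facts are used.

(F1) Gaussian vectors maximize entropy: $H(Q)\le H(G)+d\log\|Q\|$.

(F2) For $d\ge3$, the mean of $|x-y|^{2-d}$ over the sphere $|y|=s$ is $\max(|x|,s)^{2-d}$. A probability $\mu$ carried by a ball of radius $s$ satisfies $\iint|x-y|^{2-d}\mu(dx)\mu(dy)\ge s^{2-d}$ (Landkof, 1972).

(F3) Let $(\xi,Y)$ have a bounded, compactly supported density on $\mathbb R^{2d}$. If $c_1,c_2,c_3\in(0,1)$ have sum $2$, then

$$H(\xi,Y)\le c_1H(\xi)+c_2H(Y)+c_3H(\xi+Y)+\frac d2\sum_i\big[(1-c_i)\log(1-c_i)-c_i\log c_i\big].$$

Independence is not required. This is the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) in entropic form (Carlen and Cordero-Erausquin, 2009).

(F4) If $\xi$ is bounded and independent of $G$, and $0<s'<s$, then

$$W_2(\xi+s'G,\ \xi+sG)^2\le\frac{s^2}{2d}\big[H(\xi+sG)-H(\xi+s'G)\big].$$

Indeed, take $s^2/d$ as time, and let $\mathcal I$ be the Fisher information. The heat flow has $W_2$-speed at most $\sqrt{\mathcal I}/2$, and its entropy grows at rate $\mathcal I/2$ (Ambrosio, Gigli and Savaré, 2008). The Cauchy–Schwarz inequality gives the claim.

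Steps 1 to 3 fix a single ratio $t$ and regularize $S$, at the price of a factor $e^{O(d)}$ in volume. They use dependent random choice (see Fox and Sudakov, 2011) and Maurey's empirical method (Pisier, 1981). Steps 4 to 7 estimate entropies.

**Step 1. Near orthogonality.** Put $\varepsilon=(\log d)^2/d$. By (C), the points $y\in A_x$ with $|x-y|^2<1-\varepsilon$ have $p$-measure at most $d^3(1-\varepsilon)^{(d-1)/2}\le\kappa/2$. Remove them from $A_x$. Every $t$ in (B) then satisfies $|t|\le3$.

Let $m=4(d+1)$, and draw $Y_1,\dots,Y_m$ independently from $p$. Define the closed set

$$\Gamma=\Big\{y:\ \ell(y)^2\le\sum_{i=1}^m\ell(Y_i)^2\text{ for every affine function }\ell\Big\}.$$

Fix $x\in S$, condition on all the $Y_i$ lying in $A_x$, and add an independent uniform point $Y_0$ of $A_x$. The vectors $(\ell(Y_0),\dots,\ell(Y_m))$ form a subspace of dimension at most $d+1$. By exchangeability, its orthogonal projector $\Pi$ has $\mathbb E\Pi_{00}\le1/4$. So $\Pi_{00}\le1/2$ with probability at least $1/2$. In that case $\ell(Y_0)^2\le\frac12\sum_{i=0}^m\ell(Y_i)^2$ for all $\ell$, that is, $Y_0\in\Gamma$.

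It follows that $p(A_x\cap\Gamma)\ge p(A_x)/4$ with conditional probability at least $1/3$. By Fubini's theorem, we can fix $Y_1,\dots,Y_m$ so that

$$S_1=\{x\in S:\ Y_1,\dots,Y_m\in A_x,\ p(A_x\cap\Gamma)\ge\kappa/8\}$$

has volume at least $\frac13(\kappa/2)^m|S|$.

For $x,x'\in S_1$, the affine function $\ell(y)=|x-y|^2-|x'-y|^2$ satisfies $|\ell(Y_i)|\le\varepsilon$ for all $i$. Therefore

$$|\langle x-x',y-y'\rangle|\le\varepsilon\sqrt m\qquad(x,x'\in S_1,\ \ y,y'\in\Gamma).\tag{15}$$

**Step 2. A common ratio.** For given $t$, let $C_x=\{y\in A_x\cap\Gamma:(1-t)x+ty\in T\}$. By (B) and Fubini's theorem, there is a $t$ with $1/d\le|t|\le3$ for which the mean of $p(C_x)$ over $S_1$ is at least $\kappa^2/(48d)$. Fix this $t$. Then $S_2=\{x\in S_1:p(C_x)\ge d^{-2}\}$ has $|S_2|\ge d^{-2}|S_1|$. We claim that

$$|1-t|\ge10^{-3}.\tag{16}$$

Suppose not. Take $x\in S_2$ and independent uniform points $Y,Y'$ of $C_x$. Put $w=\max(|Y-Y'|,1/40)$, so that $w\le2$. Add to $Y$ and $Y'$ independent uniform vectors of length $1/40$. The resulting points lie in a ball of radius $0.9$, so (F2) gives $\mathbb Ew^{2-d}\ge0.9^{2-d}$.

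Moreover $|(1-t)x+tY-Y'|\le|Y-Y'|+10^{-3}\le1.04\,w$. Since $T\supset(1-t)x+tC_x$ and $F\supset C_x$,

$$\int_TU_F\,dp\ \ge\ t^d\,p(C_x)^2\,\mathbb E(1.04\,w)^{1-d}\ \ge\ \tfrac12\,d^{-4}\,0.999^d\,1.04^{1-d}\,0.9^{2-d}.$$

The right side grows exponentially with $d$, contrary to (C). This proves (16).

**Step 3. A common barycentre.** Let $b_x$ be the barycentre of $C_x$, and let $b$ be the mean of $j=\lceil\sqrt d\,\rceil$ independent points of law $p$. For $x\in S_2$, these points all lie in $C_x$ with probability at least $d^{-2j}$. Given this event, $\mathbb E|b-b_x|^2\le49/(64j)$ by (A). So $|b-b_x|\le d^{-1/4}$ with conditional probability at least $15/64$.

We can thus fix $b$ and a set $S_3\subset S_2$ such that

$$|b_x-b|\le d^{-1/4}\quad(x\in S_3),\qquad|S_3|\ge e^{-O(d)}|S|.\tag{17}$$

Now let $X$ be uniform on $S_3$ and, given $X$, let $Y$ be uniform on $C_X$. Put

$$\xi=\frac{1-t}t\,X,\qquad Z=(1-t)X+tY=t(\xi+Y),\qquad H_0=\log|D_0|.$$

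The pair $(\xi,Y)$ has a bounded density with compact support. Furthermore,

$$Z\in T,\qquad H_0-2\log d\le H(Y\mid\xi)\le H(Y)\le H_0,\qquad\|Y-b\|\le\tfrac78+d^{-1/4}.\tag{18}$$

**Step 4. The potential bounds an entropy.** Let $\xi'$ be any vector that has the law of $\xi$ and is conditionally independent of $Y$ given $\xi$. Put $\rho=\|\xi-\xi'\|$. Then

$$H(\xi+Y\mid\xi')\le H_0+4\log d+\frac{d\,(\rho^2+2d^{-1/4}\rho)}{2|1-t|}.\tag{19}$$

To see this, put $X'=t\xi'/(1-t)$, which lies in $S_3$. Compare the law of $Z$ given $X'$ with the density on $T$ proportional to $|z-X'|^{1-d}$. Non-negativity of relative entropy, (C) and Jensen's inequality give

$$H(Z\mid X')\le H_0+3\log d+\frac{d-1}2\log\mathbb E|Z-X'|^2.$$

Since $X$ and $X'$ have the same law, $\mathbb E(X-X')=0$ and $2\mathbb E\langle X,X-X'\rangle=\mathbb E|X-X'|^2$. Expanding $Z-X'=t(Y-X)+(X-X')$ and using (17), we obtain

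$$\begin{aligned}\mathbb E|Z-X'|^2&=t^2\,\mathbb E|Y-X|^2+(1-t)\,\mathbb E|X-X'|^2+2t\,\mathbb E\langle b_X-b,X-X'\rangle\\&\le t^2\Big(1+\frac{\rho^2+2d^{-1/4}\rho}{|1-t|}\Big).\end{aligned}$$

Finally $H(\xi+Y\mid\xi')=H(Z\mid X')-d\log|t|$ and $|t|\ge1/d$, which gives (19).

**Step 5. Small scales.** Put $r=d^{-1/5}$ and $V=\xi+rG$, with $G$ independent of $(\xi,Y)$. Given $V$, draw $\xi'$ from the conditional law of $\xi$, independently of everything else. Then $\rho\le2r$, and (16) and (19) give

$$H(\xi+Y\mid V)=H(\xi+Y\mid V,\xi')\le H(\xi+Y\mid\xi')\le H_0+O(dr^2).$$

Apply (F3) conditionally on $V$, with $(c_1,c_2,c_3)=(1-r^2,\ \frac12+r^2,\ \frac12)$. Its last term is $dr^2\log r+O(dr^2)$. Since $H(\xi,Y\mid V)=H(\xi\mid V)+H(Y\mid\xi)$, (18) yields

$$r^2H(\xi\mid V)\le r^2H_0+dr^2\log r+2\log d+O(dr^2).$$

As $dr^2=d^{3/5}$, this means that

$$H(\xi\mid V)\le H_0+d\log r+O(d).$$

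On the other hand, by (16), (17) and (18),

$$H(\xi\mid Z)=H(\xi)+H(Y\mid\xi)-H(\xi+Y)\ge H_0-\log\frac{|T|}{|S|}-O(d).$$

Put $J=I(\xi;V\mid Z)=H(V\mid Z)-H(rG)$. Since $H(\xi\mid Z)\le H(\xi\mid V)+J$, the last two displays give

$$\log\frac{|T|}{|S|}\ge d\log\frac1r-J-O(d).\tag{20}$$

It remains to bound $J$.

**Step 6. Distant screens: $|t|\ge1/50$.** Take two possible values $(x,y)$ and $(x',y')$ of $(X,Y)$ that give the same $Z$. The corresponding values of $\xi$ differ by $\frac{1-t}t(x-x')=y'-y$. By (15), this difference has squared length

$$\frac{|1-t|}{|t|}\,|\langle x-x',y-y'\rangle|\le51\,\varepsilon\sqrt m\le r^2.$$

So (F1), applied conditionally on $Z$, gives $J\le\frac d2\log2$. By (20), $\log(|T|/|S|)\ge\frac15d\log d-O(d)$, which is more than required.

**Step 7. Nearby screens: $|t|<1/50$.** We first show that

$$W_2(\xi,\ \xi+sG)\ge s/50\qquad(r\le s\le1/50).\tag{21}$$

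Otherwise there is a coupling $\xi=\xi'+sG'+e$, where $\xi'$ and $G'$ are independent with the laws of $\xi$ and $G$, and $\|e\|\le s/50$. Draw $Y$ from its conditional law given $\xi$, independently of the rest. Put

$$Q=\xi+Y-\xi'-b=sG'+e+(Y-b).$$

By (17) and (18),

$$\mathbb E\langle G',Q\rangle\ge0.98\,s-d^{-1/4}\ge0.97\,s,\qquad\|Q\|\le1.02\,s+\tfrac78+d^{-1/4}\le0.9.$$

Apply (F1) to $G'-\beta Q$, with the scalar $\beta$ that minimizes its mean square. This gives

$$I(G';Q)\ge-\frac d2\log\Big(1-\frac{(0.97\,s)^2}{0.9^2}\Big)\ge0.58\,ds^2.$$

But $G'$ is independent of $\xi'$, and $H(\xi+Y\mid\xi',G')\ge H(Y\mid\xi)$. Using (18), and (19) with $\rho\le1.02\,s$ and $1-t\ge0.98$, we get

$$I(G';Q)\le I(G';\xi+Y\mid\xi')\le H(\xi+Y\mid\xi')-H(Y\mid\xi)\le0.54\,ds^2.$$

This contradiction proves (21).

Let $\Phi(s)=H(\xi+sG)$, a non-decreasing function. For $r\le s\le1/50$, (21) and the triangle inequality give $W_2(\xi+sG/100,\ \xi+sG)\ge s/100$. By (F4), $\Phi(s)-\Phi(s/100)\ge d/5000$. Summing over $s=100r,\,100^2r,\dots$ up to $1/50$ yields

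$$\Phi(1)-\Phi(r)\ge\frac d{5000}\Big(\frac{\log d}{5\log100}-2\Big)\ge8\cdot10^{-6}\,d\log d-O(d).\tag{22}$$

Finally let $V_1=V+G_1$, where $G_1$ is a new independent copy of $G$. The vector $V_1-Z/t+b=rG+G_1-(Y-b)$ has mean square at most $3$. By (F1),

$$I(V;V_1\mid Z)=H(V_1\mid Z)-H(G)\le\frac d2\log3.$$

Also $H(V\mid V_1)=\Phi(r)+H(G)-H(V_1)$ and $H(V_1)\ge\Phi(1)$. Consequently

$$J\le H(V\mid V_1)+I(V;V_1\mid Z)-H(rG)\le d\log\frac1r-\big[\Phi(1)-\Phi(r)\big]+O(d).$$

With (20) and (22), this gives $\log(|T|/|S|)\ge8\cdot10^{-6}d\log d-O(d)$, which exceeds $10^{-6}d\log d$ for large $d$. The lemma, and with it the theorem, is proved.

## DISCUSSION

Three remarks delimit the improvement.

i) Replacing the diameter by $R$ is elementary. By (1) and (9), any two transition laws overlap by at least $a/(2d)$, so that $h_n\le(1-a/(2d))^n$. The substance of (5) is the removal of the factor $d$, and the sectors show that only a constant factor remains to be gained.

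ii) The constant $c$ produced by the proof is extremely small, because $d_0$ is very large. Thus (5) settles the order of growth, while numerical work should use (6) or the bound in i). The exponent in (6) is already within a constant factor of the best possible one.

iii) Optimality concerns the worst case. A particular domain may mix much faster than (5) predicts. For a non-convex domain whose sections are all very short, $\delta$ itself may exceed $a$, and the earlier bound should then be kept.

The theorem extends to continuous densities. Let $w:\mathbb R^d\to[0,1]$ be continuous, compactly supported and not identically zero. Run the algorithm on $\{w>0\}$, sampling each line proportionally to $w$. Suppose that every ball of radius $R$ centred in $\{w>0\}$ carries at least $4/5$ of $\int w$. Then (5) and (6) hold for the target proportional to $w$, with $a=\int w/(\omega_dR^d)$.

To see this, consider the open layered domains $D_j=\{x:0<\{jx_1\}<w(x)\}$, where $\{jx_1\}$ is the fractional part. Their indicators converge weakly to $w$, both in $\mathbb R^d$ and along any convergent sequence of parallel lines transverse to the layers. So $|D_j|\to\int w$, and $D_j$ satisfies (1) for large $j$. Moreover, if $x^{(j)}\in D_j$ tends to a point $x$ with $w(x)>0$, the transition laws from $x^{(j)}$ converge weakly to that of the weighted chain from $x$. By induction, so do the laws after $n$ steps. The bounds pass to the limit because total variation distance is lower semicontinuous under weak convergence.
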